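# A DIRECT PROOF OF THE CENTRAL LIMIT THEOREM FOR SEMI-DIFFERENTIABLE MULTIVALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

## Foreword

King's central limit theorem concerns a closed-valued measurable multifunction from a separable Fréchet space to a finite-dimensional normed space. Such a mapping turns a central limit formula for random variables into one for random closed sets, provided it is semi-differentiable in almost every direction with respect to the limit distribution.

This paper proves the theorem, under its original hypotheses, directly from the definition of convergence in distribution. The probabilistic argument consists of one explicit sequence of Lipschitz test functions, a two-sided estimate, and bounded convergence. The same construction proves that the two forms of the conclusion are equivalent.

## 1. Introduction

In [1; Theorem 2.2], King extended the delta method to multivalued mappings; see also [2]. Suppose that $\tau_\nu\downarrow0$ and that random variables $\mathbf z_\nu$ in a separable Fréchet space $Z$ satisfy

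$$\tau_\nu^{-1}[\mathbf z_\nu-\bar z]\xrightarrow[\mathcal D]{}\mathfrak z. \tag{1.1}$$

Let $X$ be a finite-dimensional normed space. Let $F:Z\rightrightarrows X$ be closed-valued, measurable, and almost surely semi-differentiable at $\bar z$ relative to $\bar x\in F(\bar z)$, with respect to the law of $\mathfrak z$. The theorem asserts that

$$\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\xrightarrow[\mathcal D]{}F'_{\bar z,\bar x}(\mathfrak z) \tag{1.2}$$

as random closed sets or, equivalently, that the associated distance processes converge.

King's proof delegates the work to two results. The extended continuous mapping theorem in Billingsley [3; Theorem 5.5] gives (1.2), and a theorem of Salinetti and Wets [4; Theorem 2.5] gives the equivalence. Lachout's later generalization [5] builds on results of Topsøe. To compare proofs one must count what lies behind such citations. We know of three short routes to the mapping theorem.

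(a) One can pass to almost surely convergent copies of the random variables. The work then lies in Skorokhod's representation theorem.

(b) One can take the closures of tail unions of preimages of a closed set, or argue dually with open sets, as in van der Vaart [6; Theorem 18.11] and Kallenberg [7; Theorem 4.27]. This uses the Portmanteau Theorem twice, to go from test functions to sets and to come back.

(c) One can use Fatou's lemma for weakly converging measures, which goes back to Serfozo [8]. Its short proof by Feinberg, Kasyanov and Zadoianchuk [9; Section 2] forms tail infima of the integrands and takes their lower semicontinuous hulls. It applies the Portmanteau inequality for lower semicontinuous functions to each hull, and then passes to a monotone limit. The Portmanteau inequality needs an approximation and a passage to the limit of its own.

Our argument is closest to (c), from which it takes the tail infimum. The simplification is to let a single integer serve both as the tail index and as a Lipschitz constant. The resulting minorants are already continuous, so (1.1) applies to them by definition, and semi-differentiability shows at once that they converge to the right limit. Thus one approximation replaces two nested ones, and the semicontinuous hulls and the Portmanteau Theorem drop out. No representation theorem, tightness argument or compactness of the hyperspace is used.

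The minorants are Pasch–Hausdorff envelopes, a classical device [10; Example 9.11]. Their use for a fixed semicontinuous integrand under weak convergence is standard [11; Section 5.1]. Hess [12] and Feinberg, Kasyanov and Royset [13] apply them in the decision variable to prove epi-convergence of expectations. Neither this device nor the theorems below are new. Our contribution is the shorter derivation.

We use the following conventions. The space $\mathcal F(X)$ consists of all closed subsets of $X$, including $\emptyset$, and $d(x,A)=\inf_{a\in A}\|x-a\|\in[0,\infty]$. Kuratowski convergence $A_\nu\to A$ means that $A=\liminf A_\nu=\limsup A_\nu$. Here the lower limit collects the limits of points $a_\nu\in A_\nu$ chosen for all large $\nu$, and the upper limit collects such limits along subsequences. We give $\mathcal F(X)$ the metrizable topology of this convergence.

Random elements $\mathbf u_\nu$ of a metric space *converge in distribution* to $\mathbf u$ if $E\varphi(\mathbf u_\nu)\to E\varphi(\mathbf u)$ for every bounded continuous real function $\varphi$. By affine rescaling, it suffices to test functions with values in $[0,1]$. Processes indexed by $X$ converge if all their finite-dimensional sections converge in distribution.

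Section 2 proves the theorem. Section 3, which does not depend on Section 2, proves the facts about distance functions and measurability that enter its statement, including the Salinetti–Wets equivalence. Section 4 treats single-valued functions.

## 2. The Central Limit Theorem by Lipschitz Minorants

Let $X$ be a finite-dimensional normed space, and let $Z$ be a separable Fréchet space with metric $\rho$ and its Borel field. A closed-valued multifunction into $X$ is *measurable* if, for each closed $C\subset X$, the set on which its values meet $C$ is measurable. On a probability space it is then called a *random closed set*.

Given a closed-valued $F:Z\rightrightarrows X$ and a point $\bar x\in F(\bar z)$, put

$$D_t(z)=t^{-1}[F(\bar z+tz)-\bar x],\qquad t>0. \tag{2.1}$$

The following is King's almost sure version of Rockafellar's notion of semi-differentiability [14].

**Definition 2.1.** Let $\mu$ be a Borel probability measure on $Z$. We call $F$ *almost surely semi-differentiable at $\bar z$ relative to $\bar x$ with respect to $\mu$* if there is a Borel set $N$ with $\mu(N)=0$ such that the Kuratowski limit

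$$D(z)=\lim_{t\downarrow0,\ y\to z}D_t(y) \tag{2.2}$$

exists for every $z\notin N$. We write $F'_{\bar z,\bar x}=D$. Its values on $N$ are immaterial, and we take them to be $\emptyset$.

The mappings $D_t$ and $D$ are measurable when $F$ is (Remark 3.4), so all the expectations below are defined.

**Theorem 2.2** (King). *Let $F:Z\rightrightarrows X$ be closed-valued and measurable, with $Z$ and $X$ as above, and let $\bar x\in F(\bar z)$. Let $\tau_\nu>0$ tend to $0$, and let $\mathbf z_\nu$ be random variables in $Z$ such that*

$$\mathbf w_\nu:=\tau_\nu^{-1}[\mathbf z_\nu-\bar z]\xrightarrow[\mathcal D]{}\mathfrak z. \tag{2.3}$$

*Assume that $F$ is almost surely semi-differentiable at $\bar z$ relative to $\bar x$ with respect to the law of $\mathfrak z$. Then*

$$\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\xrightarrow[\mathcal D]{}F'_{\bar z,\bar x}(\mathfrak z) \tag{2.4}$$

*in $\mathcal F(X)$. Equivalently, as processes indexed by $x\in X$,*

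$$d\bigl(x,\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\bigr)\xrightarrow[\mathcal D]{}d\bigl(x,F'_{\bar z,\bar x}(\mathfrak z)\bigr). \tag{2.5}$$

**Proof.** The left side of (2.4) is $D_{\tau_\nu}(\mathbf w_\nu)$. Fix a continuous $\varphi:\mathcal F(X)\to[0,1]$, and for $k=1,2,\dots$ define

$$g_k(z)=\inf\bigl\{\varphi(D_t(y))+k\rho(y,z)\ \big|\ 0<t\le 1/k,\ y\in Z\bigr\}. \tag{2.6}$$

By the triangle inequality, $g_k$ is $k$-Lipschitz. For all $z\in Z$ and $0<\tau\le1/k$,

$$\inf_{\substack{0<t\le1/k\\ \rho(y,z)\le1/k}}\varphi(D_t(y))\ \le\ g_k(z)\ \le\ \varphi(D_\tau(z)). \tag{2.7}$$

The right inequality is the choice $(t,y)=(\tau,z)$ in (2.6). The left one holds because the terms of (2.6) with $\rho(y,z)>1/k$ exceed $1$, and in the other terms we may drop the penalty. In particular, $0\le g_k\le1$.

If $z\notin N$ and $\tau=1/k$, both ends of (2.7) tend to $\varphi(D(z))$ as $k\to\infty$, by (2.2). Hence $g_k(\mathfrak z)\to\varphi(D(\mathfrak z))$ almost surely.

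For fixed $k$ we have $\tau_\nu\le1/k$ for all large $\nu$. Using (2.7), then (2.3), then bounded convergence, we obtain

$$\liminf_{\nu}E\varphi(D_{\tau_\nu}(\mathbf w_\nu))\ \ge\ \lim_\nu Eg_k(\mathbf w_\nu)\ =\ Eg_k(\mathfrak z)\ \xrightarrow[k\to\infty]{}\ E\varphi(D(\mathfrak z)). \tag{2.8}$$

Replacing $\varphi$ by $1-\varphi$ gives the matching bound on the upper limit. This proves (2.4).

For (2.5), take $\varphi(A)=\psi(d(x_1,A),\dots,d(x_m,A))$, where $x_1,\dots,x_m\in X$ and $\psi:[0,\infty]^m\to[0,1]$ is continuous. This $\varphi$ is continuous by Lemma 3.1. □

Both conclusions are now proved. Theorem 3.5 shows in addition that the two modes of convergence are equivalent for arbitrary random closed sets in $X$.

**Example 2.3.** The theorem contains the continuity-set assertion of the Portmanteau Theorem, so any proof of it must establish or import that much. Let $\mathbf u_\nu\xrightarrow[\mathcal D]{}\mathbf u$ in a separable Fréchet space $W$, and let $B\subset W$ be a Borel set with $\Pr\{\mathbf u\in\partial B\}=0$. On $Z=\mathbb R\times W$ put

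$$F(s,u)=\begin{cases}\{s\,1_B(u/s)\}&\text{if }s>0,\\ \{0\}&\text{if }s\le0.\end{cases}$$

With $\bar z=0$ and $\bar x=0$ we have $D_t=F$, and (2.2) holds at $(1,u)$ whenever $u\notin\partial B$. Take $\tau_\nu=1/\nu$ and $\mathbf z_\nu=\tau_\nu(1,\mathbf u_\nu)$. Then (2.5) at $x=0$ says that $\Pr\{\mathbf u_\nu\in B\}\to\Pr\{\mathbf u\in B\}$.

The usual proof of this special case takes one Lipschitz approximation, one passage to the limit under the integral, and one complementation. The proof above obtains the whole theorem with the same three steps.

## 3. Convergence in Distribution for Distance Processes

Fix a dense sequence $x_1,x_2,\dots$ in $X$, and put $e^{-\infty}=0$. Since $X$ is finite-dimensional, nearest points in nonempty closed sets exist. The first lemma is classical [10; Corollary 4.7], and we include its usual proof.

**Lemma 3.1.** *For closed sets $A_\nu,A\subset X$, the following are equivalent:*

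(i) $A_\nu\to A$;

(ii) $d(x,A_\nu)\to d(x,A)$ *for every $x\in X$;*

(iii) $d(x_i,A_\nu)\to d(x_i,A)$ *for every $i$.*

**Proof.** Assume (i). Every point of $A$ is a limit of points of $A_\nu$, so $\limsup d(x,A_\nu)\le d(x,A)$. Let $r=\liminf d(x,A_\nu)$. If $r<\infty$, choose points of $A_\nu$ nearest to $x$ along a subsequence realizing $r$. They are bounded, so they cluster at a point of $\limsup A_\nu=A$. Thus $d(x,A)\le r$, an inequality that is trivial when $r=\infty$. This proves (ii).

A point $x$ belongs to $\liminf A_\nu$ exactly when $d(x,A_\nu)\to0$, and to $\limsup A_\nu$ exactly when $\liminf d(x,A_\nu)=0$. Under (ii), both conditions say that $x\in A$. This gives (i).

Finally, (ii) and (iii) are equivalent because all the functions $e^{-d(\cdot,B)}$, $B\in\mathcal F(X)$, are $1$-Lipschitz. □

In particular, $\sum_i2^{-i}|e^{-d(x_i,A)}-e^{-d(x_i,B)}|$ is a metric for Kuratowski convergence, and each function $A\mapsto d(x,A)$ is continuous. We now repeat the construction (2.6), with a penalty that involves only finitely many distances.

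**Lemma 3.2.** *Let $\varphi:\mathcal F(X)\to[0,1]$ be continuous. There are bounded continuous functions $\psi_k$ on $[0,\infty]^k$ such that the functions*

$$\varphi_k(A)=\psi_k(d(x_1,A),\dots,d(x_k,A))$$

*satisfy $0\le\varphi_k\le\varphi$ and converge pointwise to $\varphi$.*

**Proof.** Put

$$\psi_k(r_1,\dots,r_k)=\inf_{B\in\mathcal F(X)}\Bigl\{\varphi(B)+k\max_{i\le k}\bigl|e^{-r_i}-e^{-d(x_i,B)}\bigr|\Bigr\}. \tag{3.1}$$

This function takes values in $[0,k+1]$ and is Lipschitz in the variables $e^{-r_i}$. The choice $B=A$ gives $\varphi_k(A)\le\varphi(A)$. For fixed $A$, choose $B_k$ with

$$\varphi(B_k)+k\max_{i\le k}\bigl|e^{-d(x_i,A)}-e^{-d(x_i,B_k)}\bigr|\ \le\ \varphi_k(A)+1/k\ \le\ 2.$$

The maximum is at most $2/k$, so $B_k\to A$ by Lemma 3.1. Therefore $\varphi(A)=\lim\varphi(B_k)\le\liminf\varphi_k(A)$. □

This lemma also gives the familiar identification of measurable multifunctions with Borel maps into $\mathcal F(X)$.

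**Proposition 3.3.** *For a map $\mathbf A$ from a measurable space into $\mathcal F(X)$, the following are equivalent:*

(i) *$\mathbf A$ is a measurable multifunction;*

(ii) *$d(x,\mathbf A)$ is measurable for every $x\in X$;*

(iii) *$\mathbf A$ is Borel measurable as a map into $\mathcal F(X)$.*

**Proof.** For $0\le r<\infty$, we have $d(x,\mathbf A)\le r$ exactly when $\mathbf A$ meets the closed ball of radius $r$ about $x$. Thus (i) implies (ii).

If $K$ is a nonempty compact set with countable dense subset $Q$, then $\mathbf A$ meets $K$ exactly when $\inf_{q\in Q}d(q,\mathbf A)=0$. Closed subsets of $X$ are countable unions of compact sets, so (ii) implies (i).

Under (ii), Lemma 3.2 shows that $\varphi(\mathbf A)$ is measurable for every continuous $\varphi:\mathcal F(X)\to[0,1]$. Every closed subset of a metric space is the zero set of such a function, so (iii) follows. Conversely, (iii) implies (ii) by the continuity of $d(x,\cdot)$. □

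**Remark 3.4.** In the setting of Theorem 2.2, the function

$$d(x,D_t(z))=t^{-1}d(\bar x+tx,F(\bar z+tz))$$

is Borel in $z$. So is $d(x,D(z))$, which equals $\lim_kd(x,D_{1/k}(z))$ off $N$ and $\infty$ on $N$. Hence $D_t$ and $D$ are Borel maps into $\mathcal F(X)$, and both sides of (2.4) are random closed sets.

**Theorem 3.5** (Salinetti and Wets). *Let $\mathbf A_\nu$ and $\mathbf A$ be random closed sets in the finite-dimensional normed space $X$. Then $\mathbf A_\nu\xrightarrow[\mathcal D]{}\mathbf A$ if and only if the processes $d(\cdot,\mathbf A_\nu)$ converge to $d(\cdot,\mathbf A)$.*

**Proof.** A bounded continuous function of finitely many distances is bounded and continuous on $\mathcal F(X)$. This proves necessity.

Conversely, suppose that the processes converge, and let $\varphi:\mathcal F(X)\to[0,1]$ be continuous. Lemma 3.2 and bounded convergence give

$$\liminf_\nu E\varphi(\mathbf A_\nu)\ \ge\ \lim_\nu E\varphi_k(\mathbf A_\nu)\ =\ E\varphi_k(\mathbf A)\ \xrightarrow[k\to\infty]{}\ E\varphi(\mathbf A).$$

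Applying this also to $1-\varphi$ completes the proof. □

## 4. Single-Valued Functions

The argument (2.6)–(2.8) uses nothing about $\mathcal F(X)$ except that it is a metric space. It therefore also proves the delta theorem for Hadamard differentiable functions; compare [1; Theorem 5.1].

**Theorem 4.1.** *Let $f:Z\to Y$ be a Borel map between separable Fréchet spaces, and assume (2.3) with $\tau_\nu>0$ tending to $0$. Suppose that*

$$f'(\bar z;z)=\lim_{t\downarrow0,\ y\to z}t^{-1}[f(\bar z+ty)-f(\bar z)]$$

*exists for all $z$ outside a Borel set $N$ with $\Pr\{\mathfrak z\in N\}=0$, and put $f'(\bar z;\cdot)=0$ on $N$. Then, as random variables in $Y$,*

$$\tau_\nu^{-1}[f(\mathbf z_\nu)-f(\bar z)]\xrightarrow[\mathcal D]{}f'(\bar z;\mathfrak z). \tag{4.1}$$

**Proof.** The maps $D_t(z)=t^{-1}[f(\bar z+tz)-f(\bar z)]$ are Borel. So is $D=f'(\bar z;\cdot)$, being the pointwise limit of $D_{1/k}$ off $N$ and constant on $N$. For every continuous $\varphi:Y\to[0,1]$, the steps (2.6)–(2.8) apply unchanged to $\varphi$ and to $1-\varphi$. □
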